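# The Minimax Regret of Generalized Linear Bandits with Finitely Many Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of generalized linear bandits with $d$ features, $K$ arms that change between rounds, and a mean function whose slope lies in $[1/\kappa,1]$. For $\kappa\le d$ and long horizons $n$, it is
$$\sqrt{dn}\,\Big(1+\min\big\{\sqrt K,\ \sqrt{\kappa-1}\,K^{1/4},\ (\kappa-1)\sqrt d\big\}\Big),$$
up to one logarithm and a factor that is subpolynomial in $\min\{K,d\}$. For constant $\kappa>1$, the rate is $\min\{K,d^2\}^{1/4}\sqrt{dn}$. The lower bound holds for one fixed mean function and i.i.d. arm sets from a known distribution. The upper bounds come from two algorithms that use rewards to select among perturbed maximum likelihood estimates. For $\kappa\ge2$, the same rate holds against an adaptive adversary.

## 1 Introduction

In a *contextual bandit*, an agent repeatedly sees $K$ arms, pulls one of them, and observes a noisy reward of that arm alone. In a *generalized linear bandit* (Filippi et al., 2010), each arm has a feature vector $x\in\mathbb R^d$ and expected reward $\mu(x^\top\theta_*)$. The increasing *mean function* $\mu$ is known and the parameter $\theta_*$ is not.

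The classical theory asks only that the slope of $\mu$ stay between two positive constants, say $1/\kappa$ and $1$. Optimistic algorithms then have regret $\tilde O(\kappa d\sqrt n)$. For constant $\kappa$, Kveton et al. (2020) prove $\tilde O(d\sqrt{n\log K})$ for randomized exploration. Generic contextual bandit methods give $\tilde O(\sqrt{Kdn})$. All of these are far above the rate $\tilde O(\sqrt{dn\log K})$ of linear bandits with i.i.d. arm sets. Is the gap a weakness of the algorithms, or a real cost of non-linearity?

We show that it is partly each, and find the true rate. Let
$$\rho=\kappa-1,\qquad \Gamma=1+\min\big\{\sqrt K,\ \sqrt\rho\,K^{1/4},\ \rho\sqrt d\big\}.$$
The minimax regret is $\Gamma\sqrt{dn}$, up to subpolynomial factors (Theorem 1). This has three consequences.

- For $\kappa\ge2$, the classical bound $\kappa d\sqrt n$ is optimal, including its factor of $\kappa$, as soon as $K\ge\kappa^2d^2$. Linear bandits with i.i.d. arm sets need exponentially many arms to force $d\sqrt n$.
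- For $\kappa^2\ll K\ll\kappa^2d^2$, both $\kappa d\sqrt n$ and $\sqrt{Kdn}$ can be improved by a polynomial factor.
- When $K$ is large, the linear rate survives only while $\kappa-1\lesssim\min\{K,d\}^{-1/2}$.

Our algorithms start from the two perturbations of Kveton et al. (2020), which act on the loss and on the parameter. We perturb less than their analysis requires, and then learn which perturbation was right. Our lower bound embeds a $K$-armed bandit in about $\sqrt K/\rho$ dimensions. Nuisance parameters use the non-linearity to erase the information that arms carry about each other, and a secret-sharing scheme keeps those parameters from revealing anything themselves.

## 2 Setting

We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=\sqrt{x^\top Mx}$. The letter $C$ denotes absolute constants that may change from line to line. We assume $d,K\ge4$ and $n\ge d$, and let
$$\lambda=\log(nK),\qquad \psi(x)=\exp\sqrt{\log x\,\log\log x}=x^{o(1)}.$$

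Let $\mathcal L_\kappa$ be the set of functions $\mu:\mathbb R\to\mathbb R$ with $\mu(0)=0$ and
$$\frac1\kappa\le\frac{\mu(u)-\mu(v)}{u-v}\le1\qquad\text{for all }u\ne v.$$
A function given on $[-1,1]$ can be extended linearly. In this sense, the shifted sigmoid is in $\mathcal L_6$.

In round $t$, the agent sees feature vectors $x_{t,1},\dots,x_{t,K}$ in the unit ball. It pulls arm $I_t$, with features $X_t=x_{t,I_t}$, and observes $Y_t=\mu(X_t^\top\theta_*)+\eta_t$, where $\|\theta_*\|_2\le1$. Given the past and $X_t$, the noise $\eta_t$ is $1$-sub-Gaussian and its law depends only on $X_t$. With $\mu_{t,i}=\mu(x_{t,i}^\top\theta_*)\in[-1,1]$, the *regret* is
$$R(n)=\mathbb E\sum_{t=1}^n\Big(\max_i\mu_{t,i}-\mu_{t,I_t}\Big).$$

We consider two models. In the *i.i.d. model*, the arm sets are drawn independently from a known, finitely supported distribution $\mathcal D$. No bound depends on the size of its support. In the *adaptive model*, the arm sets may depend on $\theta_*$ and on the whole past. The minimax regrets are
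$$R_{\rm iid}=\sup_{\mu\in\mathcal L_\kappa,\ \mathcal D}\ \inf_{\text{agent}}\ \sup_{\theta_*,\ \text{noise}}R(n),\qquad 
R_{\rm ad}=\sup_{\mu\in\mathcal L_\kappa}\ \inf_{\text{agent}}\ \sup_{\theta_*,\ \text{noise},\ \text{adversary}}R(n).$$
Clearly $R_{\rm iid}\le R_{\rm ad}$.

## 3 Algorithms

Let $b(u)=\int_0^u\mu$. For observations $(X_s,Y_s)$, define the regularized loss and the design matrix
$$L(\theta)=\frac{\|\theta\|_2^2}{2\kappa}+\sum_s\big(b(X_s^\top\theta)-Y_sX_s^\top\theta\big),\qquad G=I+\sum_sX_sX_s^\top.$$
We call $\bar\theta=\arg\min L$ the *maximum likelihood estimate (MLE)*. We write $L_t$ and $G_t$ when the sums run over $s<t$, and let $w_{t,i}=\|x_{t,i}\|_{G_t^{-1}}\le1$.

### 3.1 Algorithm GLM-SPL

The first algorithm *selects a perturbed leader*. It has a parameter $a>0$. Let
$$\beta^2=1+\kappa^2\big(d\log(1+n/d)+2\log n\big),\qquad J=\lfloor\beta^2/a^2\rfloor .$$
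An *expert* $e$ is a list of at most $J$ triples $(s,i,\sigma)\in[n]\times[K]\times\{\pm1\}$. The set $\mathcal E$ of experts has size at most $(2nK+1)^J$. In round $t$, expert $e$ computes
$$W_t^e=\frac a\kappa\sum_{(s,i,\sigma)\in e,\ s\le t}\sigma\frac{x_{s,i}}{w_{s,i}},\qquad 
\tilde\theta_t^e=\arg\min_\theta\ L_t(\theta)-\theta^\top W_t^e,$$
where $0/0=0$. It recommends the arm $I_t^e\in\arg\max_i\ x_{t,i}^\top\tilde\theta^e_t+aw_{t,i}$.

The experts are combined by exponential weights, on rewards that include the *bonus* $U_{t,i}=\min\{2,2aw_{t,i}\}$. Let $c=2\sqrt{\log n}$ and $\gamma=\sqrt{\log|\mathcal E|/(Kn)}$. Round $t$ has three steps.

1. Draw $e$ with probability proportional to $\exp(-\gamma\sum_{s<t}\hat\ell_{s,I_s^e})$ and pull $I_t=I_t^e$. Let $p_{t,i}$ be the probability of pulling arm $i$.
2. Clip $Y_t$ to $[-1-c,1+c]$ and call the result $\bar Y_t$. Set $\ell_t=(c+3-\bar Y_t-U_{t,I_t})/(2c+4)\in[0,1]$.
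3. Set $\hat\ell_{t,I_t}=\ell_t/(p_{t,I_t}+\gamma)$, and $\hat\ell_{t,i}=0$ for the other arms.

### 3.2 Algorithm GLM-SGS

The second algorithm *selects a Gaussian sample*. It covers nearly linear mean functions, $\kappa\le2$, in the i.i.d. model. A *policy* $\pi$ picks one arm from each arm set in the support of $\mathcal D$. Let $x_\pi$ be the feature vector that it picks, and let $V_\theta(\pi)=\mathbb E_{\mathcal D}\,\mu(x_\pi^\top\theta)$.

The algorithm keeps a set $\Pi$ of active policies, which initially holds all of them. For $m=1,2,4,\dots$, it runs the following phase.

1. Reset $G=I$. For $m$ rounds, follow a policy in $\Pi$ that maximizes $\mathbb E_{\mathcal D}\|x_\pi\|_{G^{-1}}$, and update $G$. Compute the MLE $\bar\theta$ from these rounds. If $K>\rho^2d^2$, set $\hat\theta=\bar\theta$ and go to step 4.
2. Let $a=\sqrt\rho K^{1/4}$. Draw $N=\lceil4\lambda\exp(9\rho^2d\lambda/a^2)\rceil$ samples from $\mathcal N(\bar\theta,a^2G^{-1})$. For each pair of samples $\theta,\theta'$, choose a *witness* $\pi\in\Pi$ that maximizes $|V_\theta(\pi)-V_{\theta'}(\pi)|$.
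3. Follow a mixture of active policies for $m$ rounds, and form importance-weighted estimates $\hat V(\pi)$ for all witnesses (Appendix A gives the details). Let $\hat\theta$ be the sample that minimizes the largest value of $|V_\theta(\pi)-\hat V(\pi)|$ over the witnesses.
4. Remove every $\pi$ with $V_{\hat\theta}(\pi)<\max_{\pi'\in\Pi}V_{\hat\theta}(\pi')-2\epsilon_m$. Here $\epsilon_m=C_0\lambda\Gamma\sqrt{d/m}$ and $C_0$ is a large absolute constant.

Both algorithms take exponential time in general. Their purpose is to establish the statistical rate.

## 4 Analysis

Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $d,K\ge4$, $1\le\kappa\le d$, and $n\ge d^6$,*
$$\frac{\Gamma\sqrt{dn}}{\psi(\min\{K,d\})^{C}}\ \le\ R_{\rm iid}\ \le\ C\,\Gamma\sqrt{dn}\,\log(nK).$$
*If $\kappa\ge2$, the same two bounds hold for $R_{\rm ad}$.*

It follows from Theorems 3, 5, and 7. Section 4.1 explains where the rate comes from. Sections 4.2 and 4.3 give the upper bounds, Section 4.4 gives the lower bound, and Section 4.5 discusses them.

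### 4.1 Technical Challenges

The error of the MLE has a linear part and a remainder.

**Lemma 2.** *Let $S=\sum_s\eta_sX_s-\theta_*/\kappa$ and $\theta^\circ=\theta_*+G^{-1}S$. Then $\|\bar\theta-\theta^\circ\|_G\le\rho\|S\|_{G^{-1}}$.*

*Proof.* Write $\mu(X_s^\top\bar\theta)-\mu(X_s^\top\theta_*)=\alpha_sX_s^\top(\bar\theta-\theta_*)$ with $\alpha_s\in[1/\kappa,1]$. Then $\nabla L(\bar\theta)=0$ reads $H(\bar\theta-\theta_*)=S$, where $H=I/\kappa+\sum_s\alpha_sX_sX_s^\top$. Therefore
$$G^{1/2}(\bar\theta-\theta^\circ)=(G^{1/2}H^{-1}G^{1/2}-I)\,G^{-1/2}S.$$
Since $G/\kappa\preceq H\preceq G$, the matrix in parentheses has eigenvalues in $[0,\rho]$. ∎

The remainder can have length about $\rho\sqrt d$ and point at a single arm. Covering it by inflating the confidence widths costs regret $\rho d\sqrt n$. However, it can be corrected to accuracy $a\|x\|_{G^{-1}}$ with about $\rho^2d/a^2$ bits of information. Learning these bits by importance weighting costs $\sqrt{Kn\rho^2d}/a$, and the residual error costs $a\sqrt{dn}$. The two costs balance at $a=\sqrt\rho K^{1/4}$. The harder task is to show that no agent can do better.

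We use two standard facts. The first is the elliptical potential bound (Abbasi-Yadkori et al., 2011),
$$\sum_{t\le T}\log(1+w_{t,I_t}^2)\le d\log(1+T/d),\qquad\sum_{t\le T}w_{t,I_t}\le\sqrt{2dT\log(1+T/d)}.\tag{1}$$
The second follows by integrating the tail of a $1$-sub-Gaussian variable $Z$:
$$\mathbb E(|Z|-u)_+\le2e^{-u^2/2}/u\qquad\text{for }u>0.\tag{2}$$

### 4.2 Analysis of GLM-SPL

**Theorem 3.** *In the adaptive model, for any $\mu\in\mathcal L_\kappa$ and $a>0$, GLM-SPL has*
$$R(n)\le2a\sqrt{2dn\log(1+n/d)}+7(c+2)\sqrt{KnJ\log(2nK+1)}+3.$$
*Moreover, $R_{\rm ad}\le C\lambda\Gamma\sqrt{dn}$ for all $\kappa\ge2$.*

The proof is in Appendix A. It shows that one expert is accurate on all arms, that the bonus makes this expert look optimal, and that the agent competes with it (Lemma 9). The first step is the key one.

**Lemma 4.** *With probability at least $1-1/n$, some $e\in\mathcal E$ satisfies $|x_{t,i}^\top(\tilde\theta_t^e-\theta_*)|\le aw_{t,i}$ for all $t\in[n]$ and $i\in[K]$.*

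*Proof.* Define
$$F_t(\theta;W)=2\kappa\big(W^\top(\theta-\theta_*)-L_t(\theta)+L_t(\theta_*)\big).$$
Let $\theta_t(W)$ be its maximizer in $\theta$ and $\Phi_t(W)$ its maximum. Then $\Phi_t(W)\ge F_t(\theta_*;W)=0$ and $\Phi_1(0)=\|\theta_*\|_2^2\le1$. Since $b$ is $\kappa^{-1}$-strongly convex,
$$F_t(\theta;W)\le\Phi_t(W)-\|\theta-\theta_t(W)\|_{G_t}^2.\tag{3}$$

We build the expert along the trajectory of the agent, starting from $W=0$. In round $t$, as long as some arm $i$ and sign $\sigma$ satisfy $\sigma x_{t,i}^\top(\theta_*-\theta_t(W))>aw_{t,i}$, we record $(t,i,\sigma)$ and add $a\sigma x_{t,i}/(\kappa w_{t,i})$ to $W$. It suffices to show that at most $J$ triples are recorded.

*A correction lowers the potential.* Let $y=\|\theta-\theta_t(W)\|_{G_t}$. The correction changes $F_t(\theta;W)$ by
$$2a\sigma x_{t,i}^\top(\theta-\theta_*)/w_{t,i}\le2ay-2a^2.$$
By (3), the new potential is at most $\Phi_t(W)+\max_y(2ay-y^2)-2a^2=\Phi_t(W)-a^2$. In particular, the corrections in each round terminate.

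*An observation raises it little.* Let $W$ be the vector after the corrections of round $t$. Put $w=w_{t,I_t}$, $u_t=X_t^\top(\theta_t(W)-\theta_*)$, and $u=X_t^\top(\theta-\theta_*)$. Strong convexity gives $F_{t+1}\le F_t+2\kappa\eta_tu-u^2$. By (3) and the Cauchy-Schwarz inequality,
$$\Phi_{t+1}(W)-\Phi_t(W)\le\max_u\Big(2\kappa\eta_tu-u^2-\frac{(u-u_t)^2}{w^2}\Big)=\kappa^2\eta_t^2-\frac{(\kappa\eta_t-u_t)^2}{1+w^2}=:D_t.$$
If $w=0$, both the increment and $D_t$ are zero. For an auxiliary variable $Z\sim\mathcal N(u_t/\kappa,w^2)$, a Gaussian integral gives
$$e^{D_t/(2\kappa^2)}=\sqrt{1+w^2}\ \mathbb E_Z\,e^{\eta_tZ-Z^2/2}.$$
Both $u_t$ and $w$ are fixed before $\eta_t$ is drawn. Hence $\prod_{s\le t}e^{D_s/(2\kappa^2)}(1+w_{s,I_s}^2)^{-1/2}$ is a supermartingale that starts at $1$. By Markov's inequality and (1), $\sum_{t\le n}D_t\le\beta^2-1$ with probability at least $1-1/n$.

The potential starts at most at $1$ and stays non-negative. On this event, there are therefore at most $\beta^2/a^2$ corrections. ∎

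### 4.3 Analysis of GLM-SGS

**Theorem 5.** *In the i.i.d. model with $1\le\kappa\le2$, GLM-SGS has $R(n)\le C\lambda\Gamma\sqrt{dn}$.*

The proof is in Appendix A. It shows that one sample is accurate, that step 3 finds a comparable sample, and that step 4 keeps only good policies. For the first step, fix a phase, condition on all earlier phases, and let
$$\operatorname{dist}(\theta,\theta')=\max_{\pi\in\Pi}|V_\theta(\pi)-V_{\theta'}(\pi)|\le\max_{\pi\in\Pi}\mathbb E_{\mathcal D}|x_\pi^\top(\theta-\theta')|.$$

**Lemma 6.** *With probability at least $1-4/n$, we have $\operatorname{dist}(\bar\theta,\theta_*)\le C\lambda(1+\rho\sqrt d)\sqrt{d/m}$ and, if step 2 is run, some sample $\theta$ has $\operatorname{dist}(\theta,\theta_*)\le C\lambda(1+a)\sqrt{d/m}$.*

*Proof.* During step 1, the quantity $\max_{\pi\in\Pi}\mathbb E_{\mathcal D}\|x_\pi\|_{G^{-1}}$ does not increase, and it equals the conditional mean of the width of the next pulled arm. By (1) and Azuma's inequality, its final value $\omega$ is at most $C\sqrt{d\lambda/m}$ with probability at least $1-1/n$.

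Step 1 ignores the rewards of the phase. We may therefore condition on the pulled feature vectors, and the noises remain independent and sub-Gaussian.

Let $v$ be any random vector such that $x^\top v/\|x\|_{G^{-1}}$ is $1$-sub-Gaussian for every $x\neq0$. By (2), the random variable $\mathbb E_{\mathcal D}\sum_i(|x_i^\top v|-3\sqrt\lambda\|x_i\|_{G^{-1}})_+$ has mean at most $n^{-2}$. So, with probability at least $1-1/n$,
$$\max_{\pi\in\Pi}\mathbb E_{\mathcal D}|x_\pi^\top v|\le3\sqrt\lambda\,\omega+1/n.\tag{4}$$
We apply this to $v=G^{-1}\sum_s\eta_sX_s$ and use $|x^\top G^{-1}\theta_*|\le\|x\|_{G^{-1}}$. This gives $\operatorname{dist}(\theta^\circ,\theta_*)\le4\sqrt\lambda\,\omega+1/n$.

Each coordinate of $G^{-1/2}\sum_s\eta_sX_s$ is $1$-sub-Gaussian. Hence $\|S\|_{G^{-1}}\le3\sqrt{d\lambda}$ with probability at least $1-1/n$. Lemma 2 then gives $\|\bar\theta-\theta^\circ\|_G\le3\rho\sqrt{d\lambda}$. The first claim follows from $\operatorname{dist}(\bar\theta,\theta^\circ)\le\omega\|\bar\theta-\theta^\circ\|_G$.

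For the second claim, let $E=\{\theta:\operatorname{dist}(\theta,\theta^\circ)\le a(3\sqrt\lambda\,\omega+1/n)\}$. By (4), $E$ has probability at least $1/2$ under $\mathcal N(\theta^\circ,a^2G^{-1})$. By the Cauchy-Schwarz inequality applied to the density ratio, its probability under $\mathcal N(\bar\theta,a^2G^{-1})$ is at least
$$\tfrac14\exp\big(-\|\bar\theta-\theta^\circ\|_G^2/a^2\big)\ge\lambda/N.$$
All $N$ samples miss $E$ with probability at most $e^{-\lambda}\le1/n$. ∎

### 4.4 Lower Bound

**Theorem 7.** *For each $\kappa\ge1$, there is a single $\mu_\kappa\in\mathcal L_\kappa$ with the following property. For all $K\ge4$ and $d\ge\max\{4,\kappa\}$, there is a distribution $\mathcal D$ such that, for every $n\ge d^6$ and every agent, some $\theta_*$ in the unit ball forces*
$$R(n)\ge\Gamma\sqrt{dn}\,/\,\psi(\min\{K,d\})^C$$
*under standard Gaussian noise.*

The proof is in Appendix A. Its idea is as follows. We hide one good arm $j$ among $k$ nearly orthogonal vectors $z_1,\dots,z_k$, using the parameter $\epsilon z_j$. In a linear model, the small rewards $\epsilon z_i^\top z_j$ of the other arms would reveal $j$ quickly. We add a nuisance parameter $\nu$ that moves each arm to a point where the mean function cancels this leak exactly.

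To do so, $\nu$ must encode $j$. We choose an encoding whose low-order moments do not depend on $j$. Finally, we use many arm sets with independent copies of $\nu$, so that no copy is observed often enough for its high-order moments to matter (Lemma 10). The next lemma is the construction.

**Lemma 8.** *There is an absolute constant $k_0$ such that the following holds. Let $k\ge k_0$ be a power of two with $\rho\sqrt k\ge1$. Let $D=\max\{1,\sqrt k/\rho\}$ and $q=\log_2k$. There are an integer $p\le2\psi(k)$, unit vectors $y_1,\dots,y_k\in\mathbb R^{p^2}$, and unit vectors $z_1,\dots,z_k$ of a common dimension at most $p^8D$, such that for every $\epsilon>0$ there exist*

- *a piecewise linear $\phi:[0,2\epsilon]\to\mathbb R$ with $\phi(0)=0$ and slopes in $[1/\kappa,1]$,*
- *distributions $\mathcal P_0,\dots,\mathcal P_k$ on vectors $\nu\in\mathbb R^{p^2}$ with $\|\nu\|_2^2\le p\epsilon^2$,*
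- *numbers $\alpha>0$, $\bar v>0$, and $\Delta\in[11\epsilon/12,\epsilon]$,*

*with the following properties.*

*(a) For all $i,j\in[k]$ and $\nu$ in the support of $\mathcal P_j$, we have $\epsilon z_i^\top z_j+y_i^\top\nu\in[0,2\epsilon]$ and*
$$\phi(\epsilon z_i^\top z_j+y_i^\top\nu)=\Delta\,\mathbf 1\{i=j\}+\alpha\,y_i^\top\nu.$$

*(b) Every polynomial in $\nu$ of degree below $q$ has the same mean under $\mathcal P_0,\dots,\mathcal P_k$.*

*(c) On all supports, $0\le\alpha y_i^\top\nu\le\bar v$. Moreover, $\bar v\le\Delta/2$ and $k\bar v^2\le D\Delta^2$.*

*Proof.* *Features.* Let $h=\lfloor\sqrt{\log k/\log\log k}\rfloor$, and let $p$ be the smallest power of two with $p^{h+1}\ge k$. For large $k$,
$$h\ge8,\qquad\max\{h^h,\,100qh\}\le\sqrt{\psi(k)}\le p\le2\psi(k).$$
Choose $k$ distinct polynomials of degree at most $h$ over the field with $p$ elements. Let $u_i\in\{0,1\}^{p^2}$ be the indicator of the graph of the $i$-th polynomial. Then $u_i^\top u_i=p$, and $u_i^\top u_j\in\{0,\dots,h\}$ for $i\ne j$.

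Let $\tau$ be the smallest integer with $p^{2(\tau-3)}\ge D$. Then $p^{2\tau}\le p^8D$. Since $D\le k\le p^{h+1}$, we also have $\tau\le h$. Set $y_i=u_i/\sqrt p$ and $z_i=y_i^{\otimes\tau}$. For $i\ne j$,
$$z_i^\top z_j=(u_i^\top u_j/p)^\tau\le\zeta:=(h/p)^\tau\le p^{-2}D^{-1/2}.$$

*Mean function.* Let $\bar\rho=\min\{\rho,1\}$ and
$$\delta=4\epsilon\zeta/\bar\rho,\qquad N_*=pqh,\qquad\alpha=(1+\bar\rho/4)/\kappa\in[1/\kappa,1].$$
The assumption $\rho\sqrt k\ge1$ gives $\bar\rho\sqrt D\ge1$. Therefore
$$\delta(N_*+1)\le\frac{8qh}p\cdot\frac\epsilon{\bar\rho\sqrt D}\le\frac\epsilon{12\bar\rho\sqrt D}\le\frac\epsilon{12}.\tag{5}$$
For $N=0,\dots,N_*$, define
$$a_N=\delta N+\epsilon\Big(\frac{N\bmod(h+1)}p\Big)^\tau,\qquad\phi(a_N)=\alpha\delta N,$$
and interpolate linearly. Consecutive nodes $a_N$ differ by an amount between $\delta(1-\bar\rho/4)$ and $\delta(1+\bar\rho/4)$. So the slopes are at least $1/\kappa$ and at most $\alpha/(1-\bar\rho/4)\le(1+\bar\rho)/\kappa\le1$.

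By (5), $a_{N_*}\le\epsilon/12$. Give $\phi$ slope $1$ on $[a_{N_*},\epsilon]$ and slope $\alpha$ on $[\epsilon,2\epsilon]$. Then $\Delta:=\phi(\epsilon)\in[11\epsilon/12,\epsilon]$.

*Nuisance parameter.* Let $\nu=\sqrt p\,\delta\,(S_1+\dots+S_q)$, where the *shares* $S_l$ lie in $\{0,\dots,h\}^{p^2}$. Under $\mathcal P_0$, they are independent and uniform. Under $\mathcal P_j$, they are uniform subject to
$$S_1+\dots+S_q\equiv u_j\pmod{h+1}.$$
In both cases $\|\nu\|_2^2\le p(\delta N_*)^2\le p\epsilon^2$. Also, $y_i^\top\nu=\delta N_i$ for the integer $N_i=u_i^\top\sum_lS_l\in[0,N_*]$.

*Properties.* Under $\mathcal P_j$ and for $i\ne j$, we have $N_i\bmod(h+1)=u_i^\top u_j$. So the argument of $\phi$ in (a) is exactly $a_{N_i}$, where the value is $\alpha\delta N_i$. For $i=j$, the argument is $\epsilon+\delta N_j$, where the value is $\Delta+\alpha\delta N_j$. This proves (a).

A polynomial of degree below $q$ in $\nu$ expands into monomials that each involve at most $q-1$ shares. Any $q-1$ shares are independent and uniform under every $\mathcal P_j$. This proves (b).

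Let $\bar v=\alpha\delta N_*$. By (5), $\bar v\le\epsilon/12\le\Delta/2$. Since $\kappa\bar\rho\ge\rho$, we have $\alpha/\bar\rho\le5/(4\rho)$, so (5) also gives $\bar v\le\Delta/(\rho\sqrt D)$. Together with $k/\rho^2\le D^2$, this proves (c). ∎

### 4.5 Discussion

Kveton et al. (2020) note that their analysis extends to changing features. For constant $\kappa>1$ and $K=d^2$, Theorem 7 shows that no algorithm can improve the order $d\sqrt n$ in that setting by a polynomial factor. This is not a burn-in effect, because $\mu_\kappa$ and $\mathcal D$ stay fixed as $n\to\infty$.

The result is a worst case over $\mathcal L_\kappa$. The hard mean function oscillates at small scales, and the lower bound says nothing about particular smooth functions such as the sigmoid. It shows that any better bound has to use more about $\mu$ than the range of its slope.

For $\kappa\ge2$, an adaptive adversary is no stronger than a known i.i.d. distribution, up to the factors in Theorem 1. This is false in linear bandits (Jin, 2026).

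## 5 Related Work

Under slope bounds alone, the known rates are $\tilde O(\kappa d\sqrt n)$ for optimism (Filippi et al., 2010; Li et al., 2017) and, at constant $\kappa$, $\tilde O(d^{3/2}\sqrt n)$ and $\tilde O(d\sqrt{n\log K})$ for randomized exploration (Abeille and Lazaric, 2017; Kveton et al., 2020). The rate $\tilde O(\sqrt{Kdn})$ follows from general contextual bandit methods (Auer et al., 2002; Foster and Rakhlin, 2020). For $\kappa\ge2$, the upper bounds in the two outer regimes of $\Gamma$ were thus known.

Linear bandits with oblivious arm sets have regret $\tilde O(\sqrt{dn})$, with logarithmic dependence on $K$ (Auer, 2002; Chu et al., 2011). Li et al. (2017) obtain this rate for generalized linear models. They assume a bounded second derivative, i.i.d. arm sets with a non-degenerate covariance, and a long horizon. Bae and Lee (2026) remove the covariance assumption for the sigmoid. Self-concordance removes $\kappa$ from the leading term (Abeille et al., 2021; Janz et al., 2024; Perneczky et al., 2026). By Theorem 7, neither kind of improvement extends to $\mathcal L_\kappa$.

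The closest result is that of Jin (2026), for *linear* bandits with *adaptive* arm sets. Up to logarithms, the rate there is $K^{1/4}\sqrt{dn}$ for $K\le d$, and $d^{3/4}\sqrt n$ for polynomially large $K\ge d$. The exponent $1/4$ appeared first in that work, and we claim no novelty for Theorem 3 when $\mu$ is linear. Our lower bound has a different cause. It uses no adaptivity, and it keeps growing beyond $K=d$ until it reaches $\kappa d\sqrt n$.

Several tools are borrowed. Indexing experts by their mistakes is due to Ben-David et al. (2009), and Lemma 9 follows Neu (2015). GLM-SGS uses policy elimination (Dudík et al., 2011) and minimum distance selection (Yatracos, 1985). Nearly orthogonal arms underlie the lower bounds for misspecified linear bandits (Du et al., 2020; Lattimore et al., 2020). There, the leak is deleted by assumption, whereas we must cancel it inside a well-specified model. The set system in Lemma 8 is from Nisan and Wigderson (1994). Moment matching is classical for non-smooth functionals (Lepski et al., 1999; Cai and Low, 2011), and additive shares are a standard defense against noisy leakage (Chari et al., 1999).

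## 6 Conclusions

The minimax regret of generalized linear bandits with changing arms is $\Gamma\sqrt{dn}$, up to subpolynomial factors. This single rate connects linear bandits, the classical bound $\kappa d\sqrt n$, and the unstructured bound $\sqrt{Kdn}$.

We do not know whether the factor $\psi^C$ can be made polylogarithmic, or whether the rate can be attained in polynomial time. We have also not determined the rate at short horizons, in the adaptive model with $1<\kappa<2$, or for individual non-smooth functions such as the leaky ReLU.

## A Regret Bounds

### Proof of Theorem 3

Let $\mu^+_{t,i}=\mu_{t,i}+U_{t,i}$. On the event of Lemma 4, let $e$ be the accurate expert and $i=I_t^e$. For every arm $i'$,
$$x_{t,i'}^\top\theta_*\le x_{t,i'}^\top\tilde\theta^e_t+aw_{t,i'}\le x_{t,i}^\top\tilde\theta^e_t+aw_{t,i}\le x_{t,i}^\top\theta_*+2aw_{t,i}.$$
The function $\mu$ is increasing and $1$-Lipschitz, and all means lie in $[-1,1]$. Hence $\max_{i'}\mu_{t,i'}\le\mu^+_{t,i}$. Off the event, any expert satisfies this inequality up to an additive $2$. Therefore
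$$R(n)\le\mathbb E\Big[\max_e\sum_t\mu^+_{t,I_t^e}-\sum_t\mu^+_{t,I_t}\Big]+\mathbb E\sum_tU_{t,I_t}+2.$$
Lemma 9 and (1) give the first claim.

For the second claim, we take the best of three choices.

- With $a=\sqrt{\kappa\lambda}\,K^{1/4}$, the regret is at most $C\lambda\sqrt\kappa K^{1/4}\sqrt{dn}$.
- With $a=2\beta$, we have $J=0$ and the regret is at most $C\lambda\kappa d\sqrt n$.
- We can also drop the bonuses and let the experts be greedy for the points of a $1/n$-net of the unit ball, of size at most $(3n)^d$. One of them loses at most $2/n$ per round, so Lemma 9 gives regret at most $C\lambda\sqrt{Kdn}$.

The claim follows because $\kappa\le2\rho$ for $\kappa\ge2$. ∎

### Proof of Theorem 5

We first specify step 3. For an arm set $A$, let $\Pi(A)$ be the set of arms that active policies pick from it. For a mixture $P$ of active policies, let $P(i\mid A)$ be its probability of picking arm $i$. Choose $P$ to maximize $\mathbb E_{\mathcal D}\sum_{i\in\Pi(A)}\log P(i\mid A)$. The derivative in the direction of any $\pi\in\Pi$ is non-positive, which gives
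$$\mathbb E_{\mathcal D}\,\frac1{P(\pi(A)\mid A)}\le K.$$
So $Y\,\mathbf 1\{I=\pi(A)\}/P(I\mid A)$ has mean $V_{\theta_*}(\pi)$ and second moment at most $2K$.

We let $\hat V(\pi)$ be the median-of-means estimate from the $m$ rounds. For i.i.d. variables of variance at most $v$, any $\delta\le1/2$, and $m\ge\lceil8\log(1/\delta)\rceil$, its error is at most $C\sqrt{v\log(1/\delta)/m}$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019, Theorem 2). We take $\delta=1/(nN^2)$. For smaller $m$ we set $\hat V=0$, and the same bound holds trivially.

Step 3 runs only if $\rho^2d/a^2=\rho d/\sqrt K\ge1$, and then $\log(nN^2)\le C\lambda\rho d/\sqrt K$. So, with probability at least $1-1/n$, all witnesses are estimated to within $\epsilon'=Ca\sqrt{\lambda d/m}$.

Let $\theta$ be the sample from Lemma 6, and let $\epsilon''=\operatorname{dist}(\theta,\theta_*)$. Its values are within $\epsilon'+\epsilon''$ of $\hat V$ on all witnesses, so the same holds for $\hat\theta$. Using the witness of the pair $(\theta,\hat\theta)$, we get $\operatorname{dist}(\hat\theta,\theta)\le2(\epsilon'+\epsilon'')$. Hence
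$$\operatorname{dist}(\hat\theta,\theta_*)\le2\epsilon'+3\epsilon''\le\epsilon_m,$$
because $\Gamma=1+a$ in this case. If instead $K>\rho^2d^2$, then $\Gamma=1+\rho\sqrt d$, and Lemma 6 gives $\operatorname{dist}(\hat\theta,\theta_*)\le\epsilon_m$ directly.

As long as this bound holds in every completed phase, the optimal policy stays active and every survivor is $4\epsilon_m$-optimal. The next phase has at most $4m$ rounds, so its expected regret is at most $16m\epsilon_m$. These terms sum to at most $C\lambda\Gamma\sqrt{dn}$. Each phase fails with probability at most $5/n$, so failures and the first phase add $O(\log n)$. ∎

### Proof of Theorem 7

*The mean function.* Consider all pairs $(k,\epsilon)$ of integer powers of two with $k\ge k_0$, $\rho\sqrt k\ge1$, and $\epsilon\le k^{-1/8}$. The domains of their functions $\phi$ from Lemma 8 have total length at most $\sum_k4k^{-1/8}$, which is at most $1/4$ for large $k_0$. Translate these domains to non-overlapping intervals $[o,o+2\epsilon]\subseteq[0,1/4]$. Let $\mu_\kappa(0)=0$, and let $\mu_\kappa$ have the slopes of the corresponding $\phi$ on each interval and slope $1$ elsewhere. Then $\mu_\kappa\in\mathcal L_\kappa$, and $\mu_\kappa(o+u)=\mu_\kappa(o)+\phi(u)$ for $u\in[0,2\epsilon]$.

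Let $\Psi=\psi(\min\{K,d^4\})$. Then $1.9\le\Psi\le\psi(\min\{K,d\})^5$, so constant factors can be absorbed into powers of $\Psi$. Let $C_1$ be a large absolute constant.

*Case 1: $\Gamma\le\Psi^{C_1}$.* It suffices to prove $R(n)\ge\sqrt{dn}/C$. Form $r=\lfloor d/4\rfloor$ disjoint sets of four standard basis vectors, and let $\mathcal D$ be uniform on these sets. Here and below, we fill an arm set up to size $K$ with copies of its first arm.

Let $\Delta^2=r/(8n)$. Let $\theta_*$ equal $\mu_\kappa^{-1}(\Delta)\le\kappa\Delta$ in one random coordinate of each set, and zero elsewhere. Then $\|\theta_*\|_2^2\le r\kappa^2\Delta^2\le1$. Lemma 10 with $k=q=4$, $M=1$, and $\bar v=0$ gives the claim.

*Case 2: $\Gamma>\Psi^{C_1}$.* Let $f(x)=\min\{\sqrt x,\sqrt\rho\,x^{1/4}\}$ and $\bar K=\min\{K,\rho^2d^2\}\le d^4$. Then $f(\bar K)=\Gamma-1$. Let $k$ be the largest power of two with $k\le\bar K/\Psi^{20}$. Then
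$$f(k)\ge(\Gamma-1)/(\sqrt2\,\Psi^{10}).\tag{6}$$
For large $C_1$, this implies $k\ge k_0$ and $\rho\sqrt k\ge1$, so Lemma 8 applies. We have $\sqrt k/\rho\le d/\Psi^{10}$. Also $d^2\ge\Gamma>\Psi^{C_1}$, so $d\ge\Psi^{10}$. Together these give $d\ge\Psi^{10}D$.

Let $M=\lceil D\rceil\le k$. A *block* of coordinates has one signal part, of the dimension of $z_i$, and $M$ nuisance parts of dimension $p^2$ each. For large $k_0$, its dimension is $d_0\le p^8D+2Dp^2\le\Psi^9D$. We use one offset coordinate and
$$r=\lfloor(d-1)/d_0\rfloor\ge d/(\Psi^{10}D)$$
blocks. Any remaining coordinates are zero.

The distribution $\mathcal D$ is uniform over pairs $(B,g)\in[r]\times[M]$. In arm set $(B,g)$, arm $i\in[k]$ has $1/\sqrt3$ in the offset coordinate, $z_i/\sqrt3$ in the signal part of block $B$, and $y_i/\sqrt3$ in the $g$-th nuisance part of that block. Its other entries are zero. These are unit vectors, and they do not depend on $n$.

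Let $\epsilon$ be the largest power of two with $\epsilon^2\le rk/(32n)$. Since $r\le d$, $k\le d^4$, and $n\ge d^6$, we have $\epsilon^2\le1/(32d)\le k^{-1/4}$. So the pair $(k,\epsilon)$ has an interval $[o,o+2\epsilon]$.

Draw $j_1,\dots,j_r$ independently and uniformly from $[k]$, and then draw $\nu_{B,g}\sim\mathcal P_{j_B}$ independently. Let $\theta_*/\sqrt3$ have $o$ in the offset coordinate, $\epsilon z_{j_B}$ in the signal part of block $B$, and $\nu_{B,g}$ in its $g$-th nuisance part. Then
$$\|\theta_*\|_2^2\le3\big(\tfrac1{16}+r(1+Mp)\epsilon^2\big)\le3\big(\tfrac1{16}+d\epsilon^2\big)<1.$$
By Lemma 8(a), the mean reward of arm $i$ in arm set $(B,g)$ is exactly
$$\mu_\kappa(o)+\Delta\,\mathbf 1\{i=j_B\}+\alpha\,y_i^\top\nu_{B,g}.$$
The hypotheses of Lemma 10 follow from Lemma 8(b) and (c), $\Delta\le\epsilon$, $rM\le d$, and $16^q=k^4\ge5120M$. Since $k/D=f(k)^2$, the regret averaged over $\theta_*$ is at least
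$$\frac{\Delta n}8\ge\frac{\sqrt{rkn}}{100}\ge\frac{f(k)\sqrt{dn}}{100\,\Psi^5}.$$
Some $\theta_*$ has at least the average regret, and (6) completes the proof. ∎

## B Technical Lemmas

The first lemma bounds the regret of steps 1 to 3 in Section 3.1 against an expert chosen in hindsight.

**Lemma 9.** *Let $\mathcal E$ be any finite set of experts. Suppose that the recommendations $I_t^e$ and bonuses $U_{t,i}\in[0,2]$ are determined by the past and the current arm set. Then, with $\mu^+_{t,i}=\mu_{t,i}+U_{t,i}$,*
$$\mathbb E\Big[\max_e\sum_t\mu^+_{t,I_t^e}-\sum_t\mu^+_{t,I_t}\Big]\le7(c+2)\sqrt{Kn\log|\mathcal E|}+1.$$

*Proof.* The case $|\mathcal E|=1$ is trivial. Let $\mathbb E_t$ be the expectation given the past and the current arm set, and let $\bar\ell_{t,i}=\mathbb E_t[\ell_t\mid I_t=i]$. Let $\hat L_e=\sum_t\hat\ell_{t,I_t^e}$ and $\bar L_e=\sum_t\bar\ell_{t,I_t^e}$. The standard bound for exponential weights with non-negative losses is
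$$\sum_{t,i}p_{t,i}\hat\ell_{t,i}\le\min_e\hat L_e+\frac{\log|\mathcal E|}\gamma+\frac\gamma2\sum_{t,i}p_{t,i}\hat\ell_{t,i}^2.$$
We have $\sum_ip_{t,i}\hat\ell_{t,i}=\ell_t-\gamma\sum_i\hat\ell_{t,i}$, $\ p_{t,i}\hat\ell_{t,i}^2\le\hat\ell_{t,i}$, and $\mathbb E_t\sum_i\hat\ell_{t,i}\le K$. Hence
$$\mathbb E\sum_t\ell_t\le\mathbb E\min_e\hat L_e+\gamma^{-1}\log|\mathcal E|+\tfrac32\gamma Kn.$$

For any recommended arm $i$, the inequality $e^z\le1/(1-z)$ gives $e^{\gamma\hat\ell_{t,i}}\le1+\gamma\ell_t\mathbf 1\{I_t=i\}/p_{t,i}$. Thus $\mathbb E_te^{\gamma\hat\ell_{t,i}}\le e^{\gamma\bar\ell_{t,i}}$, and so $\mathbb Ee^{\gamma(\hat L_e-\bar L_e)}\le1$ for every expert. By Jensen's inequality, $\mathbb E\max_e(\hat L_e-\bar L_e)\le\gamma^{-1}\log|\mathcal E|$. Therefore
$$\mathbb E\Big[\sum_t\bar\ell_{t,I_t}-\min_e\bar L_e\Big]\le\tfrac72\sqrt{Kn\log|\mathcal E|}.$$
By (2), clipping changes each mean reward by at most $2/n^2$. Multiplying by $2c+4$ and adding $4/n\le1$ gives the claim. ∎

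The second lemma shows that nuisance terms with matching moments do not help an adaptive agent.

**Lemma 10.** *Let $k\ge4$. Let $\mathcal Q_0,\dots,\mathcal Q_k$ be distributions on $[0,\bar v]^k$ that agree on all polynomials of degree below $q$. Draw $j_1,\dots,j_r$ independently and uniformly from $[k]$, and then draw $v_{B,g}\sim\mathcal Q_{j_B}$ independently for $(B,g)\in[r]\times[M]$. In each round, the agent sees a uniformly random pair $(B,g)$, and arm $i$ pays*
$$c_0+\Delta\,\mathbf 1\{i=j_B\}+v_{B,g}(i)$$
*plus standard Gaussian noise, where $c_0$ is a constant. Suppose that*
$$n\ge2(rM)^2,\quad\bar v\le\frac\Delta2,\quad\Delta^2\le\frac{rk}{32n},\quad k\bar v^2\le M\Delta^2,\quad16^q\ge5120M.$$
*Then every agent has expected regret at least $\Delta n/8$.*

*Proof.* By Chebyshev's inequality and a union bound, each pair appears at most $2n/(rM)$ times with probability at least $1-(rM)^2/n\ge1/2$. Fix such a sequence of pairs. Fix a block $B$, and let $n_B\le2n/r$ be its number of rounds. Condition on the parameters of all other blocks and on the internal randomness of the agent. We omit $B$ from the notation, and consider three laws of the reward sequence:

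- $P_j$: the good arm of the block is $j$, and $v_g\sim\mathcal Q_j$;
- $P'_j$: the good arm is $j$, and $v_g\sim\mathcal Q_0$;
- $P'_0$: the block has no good arm, and $v_g\sim\mathcal Q_0$.

*Step 1: $P_j$ is close to $P'_j$.* Let $T_g$ be the set of rounds with pair $(B,g)$, and let $\xi_t=Y_t-c_0-\Delta\mathbf 1\{I_t=j\}$. Define
$$\Lambda_g(v)=\exp\sum_{t\in T_g}\Big(\xi_tv(I_t)-\frac{v(I_t)^2}2\Big),\qquad A_g=\int\Lambda_g\,d\mathcal Q_j,\qquad A_g'=\int\Lambda_g\,d\mathcal Q_0.$$
Relative to the law with good arm $j$ and all $v_g=0$, the densities of $P_j$ and $P_j'$ are $\prod_gA_g$ and $\prod_gA'_g$.

Let $\mathbb E^g$ be the expectation under the density $\prod_{g'\ne g}A_{g'}$. This is the law $P_j$ with $v_g$ set to zero. Under it, each $\xi_t$ with $t\in T_g$ is standard normal given the past, so $\mathbb E^gA_g=\mathbb E^gA'_g=1$. Using $\log x\le x-1$ and then the Cauchy-Schwarz inequality,
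$$\mathrm{KL}(P_j\|P_j')=\sum_g\mathbb E^g\Big[A_g\log\frac{A_g}{A'_g}\Big]\le\sum_g\mathbb E^g\frac{(A_g-A'_g)^2}{A'_g}\le\sum_g\|A_g-A'_g\|_4^2\,\|1/A'_g\|_2,\tag{7}$$
where the norms are taken under $\mathbb E^g$.

Fix $v\in[0,\bar v]^k$. Let $S=\sum_{t\in T_g}\xi_tv(I_t)$ and $Q=\sum_{t\in T_g}v(I_t)^2$. The hypotheses give $Q\le2n\bar v^2/(rM)\le1/16$. Also, $\mathbb E^ge^{sS-s^2Q/2}=1$ for every real $s$. For complex $z=x+\mathrm iy$ with $|z|=4$, it follows that
$$\mathbb E^g|\Lambda_g(zv)|^4=\mathbb E^g\big[e^{4xS-8x^2Q}\,e^{(6x^2+2y^2)Q}\big]\le e^6.$$

Expand $\Lambda_g(zv)=\sum_lz^l\Lambda_{g,l}(v)$. For each fixed reward sequence, $\Lambda_{g,l}$ is a homogeneous polynomial of degree $l$ in $v$. Cauchy's integral formula and Minkowski's inequality give $\|\Lambda_{g,l}(v)\|_4\le e^{3/2}4^{-l}$. The terms with $l<q$ cancel in $A_g-A_g'$, so
$$\|A_g-A_g'\|_4\le2e^{3/2}\sum_{l\ge q}4^{-l}\le12\cdot4^{-q}.$$

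Next, $\mathbb E^g\Lambda_g(v)^{-2}=\mathbb E^g[e^{-2S-2Q}e^{3Q}]\le e^{3/16}$. By Jensen's inequality, $\|1/A_g'\|_2\le e^{3/32}\le1.1$. So (7) is at most $160M\cdot16^{-q}\le1/32$. By Pinsker's inequality, $\mathrm{TV}(P_j,P_j')\le1/8$.

*Step 2: the good arm is hard to find.* Let $N_j$ be the number of pulls of arm $j$ in block $B$, and let $\mathbb E_0'$ be the expectation under $P_0'$. The vectors $v_g$ have the same law under $P_0'$ and $P_j'$. Conditioning on them, convexity and the chain rule give $\mathrm{KL}(P_0'\|P_j')\le\Delta^2\mathbb E'_0[N_j]/2$. Since $\sum_jN_j=n_B$, the inequalities of Pinsker and Jensen give
$$\frac1k\sum_j\mathrm{TV}(P_0',P_j')\le\frac\Delta2\sqrt{\frac{n_B}k}\le\frac18.$$
Combining the two steps,
$$\frac1k\sum_j\mathbb E_{P_j}[N_j]\le n_B\Big(\frac1k+\frac18+\frac18\Big)\le\frac{n_B}2.$$

Summing over the blocks, the agent misses the good arm in at least $n/2$ rounds in expectation. Each miss costs at least $\Delta-\bar v\ge\Delta/2$. The sequences of pairs that we considered have total probability at least $1/2$, so the expected regret is at least $\Delta n/8$. ∎
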